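# A SHORT PROOF OF THE LIN–CHU THEOREM ON VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence theorem of Lin and Chu for the generalized variational inequality $GVI(T,C,\phi)$, where $C$ is nearly convex, $T$ is acyclic, $\phi$ is continuous, quasiconvex in its first variable and nonnegative on the diagonal, and a $V_0$-Karamardian condition holds. No fixed point, coincidence or KKM theorem is quoted. From algebraic topology we use only the Mayer–Vietoris sequence and the continuity of Čech cohomology. The graph of $T$ is assumed to be Hausdorff. The original proof uses this tacitly, and an example shows that the theorem is false without it. Under the same remaining hypotheses, we also show that near convexity of $C$ can be dropped.

**Keywords:** variational inequality, acyclic multifunction, nearly convex set, Karamardian condition, Mayer–Vietoris sequence.

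**Mathematics Subject Classification:** 47H04, 47H10, 49J40, 55N05.

## 1. Introduction and preliminaries

In 2003, Lin and Chu obtained the following existence theorem for regions that need not be compact or convex. Its terms are recalled below.

**The Lin–Chu Theorem** [9, Theorem 2.3]**.** *Let $C$ be a nonempty nearly convex set in a locally convex Hausdorff space, and let $T$ be acyclic, with Hausdorff graph, on $C+V$ for some neighborhood $V$ of the origin. Let $\phi$ be continuous, with $\phi(x,x,y)\ge0$ and $\phi(\cdot,x,y)$ quasiconvex whenever $y\in T(x)$. If the $V_0$-Karamardian condition holds for some neighborhood $V_0$ of the origin, then $GVI(T,C,\phi)$ is solvable.*

The words "with Hausdorff graph" do not appear in [9], where $T$ takes its values in an arbitrary topological space $Y$. They hold automatically if $Y$ is Hausdorff. The proof in [9] needs them when it applies a coincidence theorem to the graph, and Example 2.6 shows that no proof can avoid some such assumption.

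That proof rests on extensions [3] of Nikaidô's coincidence theorem [11], which in turn rests on work of Begle. It also involves a limit of nets, a partition of unity, and separate treatments of compact and noncompact graphs. The shortest alternative known to us passes through the KKM and matching theorems for acyclic maps; see Shioji [14] and Balaj [1], and Park [12] for related variational inequalities. These depend on fixed point theorems of Eilenberg–Montgomery type [4], whose usual proofs combine the Vietoris–Begle theorem [2] with a degree or Lefschetz number argument. Quoting such a theorem leaves out the main difficulty: for compact convex $C\subset R^n$, the fixed point theorem is itself the case $\phi(z,x,y)=\langle z-x,x-y\rangle$ of the problem.

Our purpose is to give a proof that is short even with this difficulty included. The whole topological part consists of two brief Mayer–Vietoris inductions, Lemmas 2.1 and 2.2, and the rest is compactness. We use no chain approximation, homotopy, degree, Lefschetz number, partition of unity or net, and we do not assume Brouwer's theorem.

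The ingredients have precedents. Lemma 2.1 is a special case of the Vietoris–Begle theorem, proved by shrinking a set that carries a nonzero class, in the manner of Wallace [16] and Lawson [8]. For the identity map, Lemma 2.2 is a classical dual form of the KKM lemma [7]. Mayer–Vietoris induction is a familiar method for intersection theorems; see Helly [6] and Montejano [10]. Proposition 2.3 is a matching theorem of the known kind [1, 14], and adjoining finitely many points to a compact convex set is a standard device, also used in [9]. Our contribution is the direct proof assembled from these ideas, together with Theorem 2.5 and Example 2.6.

Throughout, $X$ is a locally convex Hausdorff topological vector space and $Y$ is a topological space. Given $C\subset X$, $T:X\longrightarrow 2^Y$ and $\phi:X\times X\times Y\longrightarrow R$, the problem is

$$\mathbf{GVI(T,C,\phi)}:\quad\text{find }\bar x\in C,\ \bar y\in T(\bar x)\text{ with }\phi(z,\bar x,\bar y)\ge0\text{ for all }z\in C.$$

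We write $co\,S$ for the convex hull of $S\subset X$, and
$$G_S:=\{(x,y);\ x\in S,\ y\in T(x)\}$$
for the graph of $T$ over $S$.

Let $H^q$ denote reduced Čech cohomology with coefficients in a fixed field $\mathbb F$. As usual, $H^{-1}(\emptyset)=\mathbb F$, and $H^{-1}(Z)=0$ for $Z\ne\emptyset$. We use two basic properties of this theory on compact Hausdorff spaces; see [5, Chapters I, IX, X] or [15, Chapter 6].

**(MV)** For closed subsets $P,Q$ and $q\ge0$, the sequence
$$H^{q-1}(P)\oplus H^{q-1}(Q)\to H^{q-1}(P\cap Q)\xrightarrow{\ \delta\ }H^q(P\cup Q)\to H^q(P)\oplus H^q(Q)$$
is exact, and $\delta$ commutes with restriction to closed subsets $P'\subset P$, $Q'\subset Q$. (If $P\cap Q=\emptyset$ and $q=0$, then $\delta(1)$ is the class of the indicator function of $P$.)

**(C)** If $Z_1\supset Z_2\supset\cdots$ are compact, a class in $H^q(Z_1)$ that vanishes on $\bigcap_j Z_j$ vanishes on some $Z_j$.

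A compact Hausdorff space $Z$ is *acyclic* if $H^q(Z)=0$ for all $q\ge-1$. This includes the acyclic spaces of [9], which are nonempty, path connected and have zero Čech homology in positive degrees. Indeed, over a field, Čech homology is the dual of Čech cohomology, because this holds for finite nerves and duality turns direct limits into inverse limits.

The multifunction $T$ is *acyclic on $S$* if its restriction to $S$ is upper semicontinuous and has acyclic values. If $S$ is also compact, then so is $G_S$: by the tube lemma and upper semicontinuity, finitely many open sets that cover $\{x\}\times T(x)$ also cover the graph over a neighborhood of $x$ in $S$.

A *Vietoris map* is a continuous map between compact Hausdorff spaces whose fibres are all acyclic. Its restriction over a closed subset of the target is again a Vietoris map. A *cell* is a space homeomorphic to $[0,1]^m$ for some $m\ge0$. Finally, $\Delta_n$ is the simplex of all $t=(t_0,\dots,t_n)$ with $t_i\ge0$ and $\sum t_i=1$. For $k\le n$ we identify $\Delta_k$ with the face $t_{k+1}=\dots=t_n=0$.

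## 2. Existence theorems on $GVI(T,C,\phi)$

We begin with the two topological lemmas.

**Lemma 2.1.** *If $p:G\longrightarrow D$ is a Vietoris map and $D$ is a cell, then $G$ is acyclic.*

**Proof.** We prove $H^q(G)=0$ for all such maps at once, by induction on $q$. The case $q=-1$ holds because $G\neq\emptyset$. Let $q\ge0$ and suppose that $0\ne u\in H^q(G)$. We may take $D$ to be a box of positive dimension.

Bisect a longest edge of $D$, cutting $D$ into two closed boxes. They meet in a cell, and $H^{q-1}$ of its preimage is zero by induction. By (MV), $u$ remains nonzero over one of the two halves. Repeating this, we obtain nested boxes that shrink to a point $t$, with $u$ nonzero over each of them. By (C), $u$ is nonzero on the acyclic fibre $p^{-1}(t)$, a contradiction. ■

**Lemma 2.2.** *Let $p=(p_0,\dots,p_n):G\longrightarrow\Delta_n$ be a Vietoris map, and let $E_0,\dots,E_n$ be closed sets covering $G$. Then there is $g\in G$ such that $g\in E_i$ whenever $p_i(g)>0$.*

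**Proof.** Put $B_i:=\{g;\ p_i(g)=0\}$ and $A_i:=B_i\cup E_i$. We need a point common to all the $A_i$, so suppose there is none. For $0\le k\le n$, put
$$A^k:=(A_0\cup\dots\cup A_k)\cap A_{k+1}\cap\dots\cap A_n,$$
and define $B^k\subset A^k$ in the same way from the $B_i$. We claim that each restriction map
$$r_k:H^{k-1}(A^k)\longrightarrow H^{k-1}(B^k)$$
is nonzero. For $k=n$ this is a contradiction, since $A^n=G$ is acyclic by Lemma 2.1.

As $A^0=B^0=\emptyset$, the map $r_0$ is the identity of $\mathbb F$. For $k\ge1$, the closed sets
$$A':=(A_0\cup\dots\cup A_{k-1})\cap A_{k+1}\cap\dots\cap A_n,\qquad A'':=A_k\cap\dots\cap A_n$$
have union $A^k$ and intersection $A^{k-1}$. The corresponding sets $B'\subset A'$ and $B''\subset A''$ have union $B^k$ and intersection $B^{k-1}$. Thus (MV) gives connecting maps $\delta_A,\delta_B$ with
$$r_k\,\delta_A=\delta_B\,r_{k-1}.\tag{2.1}$$

Now $B''=p^{-1}(\Delta_{k-1})$ and $B'=p^{-1}(\Lambda)$, where $\Lambda:=\{t\in\Delta_k;\ t_i=0\text{ for some }i<k\}$. Both $\Delta_{k-1}$ and $\Lambda$ are cells, since $t\mapsto(t_i+t_k/k)_{i<k}$ maps $\Lambda$ homeomorphically onto $\Delta_{k-1}$. By Lemma 2.1, $B'$ and $B''$ are acyclic, so $\delta_B$ is injective by (MV). Hence (2.1) shows that $r_{k-1}\ne0$ implies $r_k\ne0$. ■

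**Proposition 2.3.** *Let $L\subset X$ be nonempty, compact and convex, and let $T$ be acyclic on $L$ with $G_L$ Hausdorff. If open subsets $U(z)$, $z\in L$, cover $G_L$, then some $(x,y)\in G_L$ satisfies*
$$x\in co\{z\in L;\ (x,y)\in U(z)\}.$$

**Proof.** Since $G_L$ is compact Hausdorff, each of its points has a closed neighborhood inside some $U(z)$. Finitely many of these neighborhoods, say $E_i\subset U(z_i)$ for $0\le i\le n$, cover $G_L$. The space
$$G:=\Big\{(t,x,y)\in\Delta_n\times G_L;\ x=\sum t_iz_i\Big\}$$
is compact Hausdorff. Its projection to $\Delta_n$ is a Vietoris map, as the fibre over $t$ is a copy of $T(\sum t_iz_i)$. Lemma 2.2, applied to the sets $G\cap(\Delta_n\times E_i)$, gives $(t,x,y)\in G$ with $(x,y)\in U(z_i)$ whenever $t_i>0$. ■

We now recall two definitions from [9]. A set $C\subset X$ is *nearly convex* if, given a compact $H\subset C$ and a neighborhood $W$ of the origin, one can find a continuous $h:H\longrightarrow C$ with $co\,h(H)\subset C$ and $x-h(x)\in W$ on $H$. The *$V_0$-Karamardian condition* on $C$ asks for a compact convex set $K\subset C$ such that
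$$x\in(C+V_0)\setminus K,\ \ y\in T(x)\quad\Longrightarrow\quad\phi(s,x,y)<0\ \text{ for some }s\in K.\tag{2.2}$$

The main result is the theorem of Lin and Chu.

**Theorem 2.4.** *Let $C\subset X$ be nonempty and nearly convex, and let $V,V_0$ be neighborhoods of the origin. Let $T:X\longrightarrow2^Y$ be acyclic on $C+V$, with $G_{C+V}$ Hausdorff (as it is when $Y$ is Hausdorff). Let $\phi:X\times X\times Y\longrightarrow R$ be continuous, and assume that, for all $(x,y)\in G_{C+V}$,*

(i) $\phi(x,x,y)\ge0$,

(ii) *$\phi(\cdot,x,y)$ is quasiconvex.*

*If the $V_0$-Karamardian condition holds on $C$ with the set $K$, then $GVI(T,C,\phi)$ has a solution with $\bar x\in K$.*

**Proof.** Take a convex neighborhood $W\subset V\cap V_0$ of the origin. Then $co\,C\subset C+W$. Indeed, for a convex combination $\sum\lambda_ix_i$ of points of $C$, near convexity applied to the finite set $\{x_i\}$ gives
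$$\sum\lambda_ix_i=\sum\lambda_ih(x_i)+\sum\lambda_i\big(x_i-h(x_i)\big)\in C+W.$$

Suppose that no solution has $\bar x\in K$. Then the open sets $\{(x,y);\ \phi(z,x,y)<0\}$, $z\in C$, cover the compact set $G_K$. So do those with $z$ in some finite set $F\subset C$. The set $K$ is nonempty by (2.2), and $L:=co(K\cup F)$ is a compact convex subset of $C+W$. The sets
$$U(z):=\{(x,y)\in G_L;\ \phi(z,x,y)<0\},\qquad z\in L,$$
cover $G_L$: some $z\in F$ serves when $x\in K$, and by (2.2) some $z\in K$ serves when $x\notin K$.

Proposition 2.3 gives $(x,y)\in G_L$ such that $x$ is a convex combination of points $z$ with $\phi(z,x,y)<0$. By (ii), $\phi(x,x,y)<0$, contrary to (i). ■

**Remark.** Continuity of $\phi$ was used only through the upper semicontinuity of each $\phi(z,\cdot,\cdot)$. If $C$ is convex, then $L\subset C$, and the same proof works with $V=V_0=W=\{0\}$. This gives [9, Theorem 2.4], again for a Hausdorff graph.

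Near convexity served only to keep $L$ inside the region where the hypotheses hold. A radial retraction, as in Schaefer's argument [13], makes it unnecessary.

**Theorem 2.5.** *Let $C$ be any subset of $X$, let $K\subset C$ be nonempty, compact and convex, and let $V$ be a neighborhood of the origin. Let $T$ be acyclic on $K+V$ with $G_{K+V}$ Hausdorff, and let $\phi$ be continuous and satisfy* (i) *and* (ii) *on $G_{K+V}$. Assume that for all $x\in(K+V)\setminus K$ and $y\in T(x)$ there is $s\in K$ with $\phi(s,x,y)<0$. Then $GVI(T,C,\phi)$ has a solution with $\bar x\in K$.*

**Proof.** Suppose not, and choose $F$ and $L=co(K\cup F)$ as before. Take an open convex neighborhood $W$ of the origin with $W+W\subset V$. The set $N:=K+W$ is open and convex, and its closure lies in $K+V$. Fix $a\in K$, let $\mu$ be the Minkowski functional of $N-a$, and put
$$\rho(x):=a+\frac{x-a}{\max\{1,\mu(x-a)\}}.$$
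This continuous map fixes the points of $N$ and sends all other points to the boundary of $N$, which lies in $(K+V)\setminus K$. Hence $T\circ\rho$ is acyclic on $L$. Its graph $G'$ over $L$ is Hausdorff, since $(x,y)\mapsto(x,\rho(x),y)$ injects it continuously into $L\times G_{K+V}$.

For $z\in L$, define the open set
$$U(z):=\{(x,y)\in G';\ \phi(z,\rho(x),y)<0,\text{ and }z\in K\text{ or }x\in N\}.$$
These sets cover $G'$. If $\rho(x)\in K$, then $x=\rho(x)\in N$ and some $z\in F$ serves. Otherwise some $z\in K$ serves.

By Proposition 2.3, there is $(x,y)\in G'$ such that $x$ is a convex combination of points $z$ with $(x,y)\in U(z)$. If $x\notin N$, all these points lie in $K$, giving $x\in K\subset N$, which is absurd. So $x\in N$ and $\rho(x)=x$. Now (ii) yields $\phi(x,x,y)<0$, contrary to (i). ■

Finally, we show that the Hausdorff assumption cannot be omitted, even when every value of $T$ is Hausdorff.

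**Example 2.6.** Let $X=R^2$, and let $C=K$ be the closed unit disc. Let $Y$ be the disjoint union of the unit circle $S$ and the interval $J=[0,2\pi]$. Define $f:Y\longrightarrow S$ to be the identity on $S$ and $\theta\mapsto(\cos\theta,\sin\theta)$ on $J$. Call $O\subset Y$ open if $O\cap S$ and $O\cap J$ are open in the usual sense and $f(O\cap J)\subset O$. In this topology $f$ is continuous, the subspaces $S$ and $J$ have their usual topologies, and the only open set containing $J$ is $Y$. Put
$$T(0):=J,\qquad T(x):=\{x/|x|\}\subset S\ \ (x\ne0),\qquad\phi(z,x,y):=\langle z-x,f(y)\rangle.$$

Then $T$ is upper semicontinuous on $X$, and each of its values is a point or an arc. The function $\phi$ is continuous, affine in $z$, and zero when $z=x$. For $x\ne0$ and $y\in T(x)$ we have $\phi(0,x,y)=-|x|<0$. This verifies (2.2) for every $V_0$, and it also excludes any solution with $\bar x\ne0$. For $y\in T(0)$ we have $\phi(-f(y),0,y)=-1$, which excludes $\bar x=0$. Thus all hypotheses of Theorem 2.4 hold except that the graph is not Hausdorff, and $GVI(T,C,\phi)$ has no solution.
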